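# Topological Limits of Causal Network Inference via Group Sparse Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group Lasso recovers a sparse multivariate autoregressive network when a "false connection score" is below one, but this score depends on the unknown coefficients. This paper determines the topologies on which it is below one for *all* stable coefficients. We consider a procedure that leaves self-connections unpenalized, whitens each group against the past of the target node, and fits a long lag window. The supremum of its score for an absent connection $j\to i$ is exactly $0$, $1$ (never attained), or $\infty$, according as $j$ is d-connected to none, one, or several of the parents of $i$. The resulting class of graphs contains all polytrees, directed cycles and reciprocal trees. No normalization that treats independent white signals alike can enlarge it, and the usual equal-power normalization fails even on a three-node chain. For order $p$ and in-degree $m$, a window of order $p\log m$ is sufficient and in general necessary. Every network in the class is then recovered from one trajectory, with a length logarithmic in the number of nodes and no incoherence assumption.

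## I. Introduction

Directed interactions among brain regions, genes or economic indicators are often inferred by fitting a multivariate autoregressive (MAR) model to signals recorded at $N$ nodes:

$$x_i(t)=u_i(t)+\sum_{k=1}^N\sum_{r=1}^p a_{i,k}(r)\,x_k(t-r),\qquad i=1,\dots,N. \tag{1}$$

Let $\mathbf a_{i,k}$ collect the coefficients $a_{i,k}(r)$, and let $\mathbf A_r=\{a_{i,k}(r)\}$. The network has an arrow $k\to i$, for $k\ne i$, when $\mathbf a_{i,k}\neq\mathbf 0$. We write $\mathcal P_i$ for the parents of $i$ and $\mathcal S_i=\mathcal P_i\cup\{i\}$.

A *model on a directed graph $G$* is a stationary system (1) whose arrows are exactly those of $G$. Its order and self-connections are arbitrary. It is stable, meaning $\det(\mathbf I-\sum_r\mathbf A_rz^r)\neq0$ for $|z|\le1$, and the $u_i$ are independent Gaussian white noises with positive variances.

Bolstad, Van Veen and Nowak [1] showed that recovery of the arrows by the group Lasso is governed by a false connection score. Their examples suggest that topology matters. A circle had small scores, while parallel paths produced a score above one under every variant they tried. They also left open the effect of normalization, and observed that an unpenalized self-connection tends to discourage reversed arrows.

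Each of their examples, however, uses one choice of coefficients. Prior knowledge about a network usually concerns its wiring and says little about its coefficients. We therefore ask: **on which graphs is the score below one whatever the coefficients are?**

Our main contribution is a complete answer in terms of an integer that we call exposure. Section II introduces the procedures and earlier work. Section III evaluates the worst-case score of every absent connection in every directed graph, feedback included, and shows that the normalization we use is optimal in a broad class. Section IV treats finite windows and finite data. Section V applies the results to example networks. The main proofs are in the appendices.

## II. Graph Inference with Weighted Group Lasso Procedures

### A. SG, SCSG and Whitened SCSG

We allow the number of fitted lags $q\ge p$, called the *window*, to exceed the model order, and pad $\mathbf a_{i,k}$ with zeros. Let $\mathbf y_i$ contain $n$ consecutive samples of $x_i$, and let $\mathbf X_j$ be the $n\times q$ matrix of corresponding lags of $x_j$. Consider

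$$\min_{\boldsymbol\alpha}\ \frac1n\Big\|\mathbf y_i-\sum_j\mathbf X_j\boldsymbol\alpha_j\Big\|^2+\lambda\sum_j\big\|\mathbf W_{i,j}^{1/2}\boldsymbol\alpha_j\big\|. \tag{2}$$

The weights are positive definite, except that $\mathbf W_{i,i}$ may be zero. A *normalization* is a rule that assigns weights to each model and window. On data, the weights are replaced by their sample versions. Norms are Euclidean, spectral or $L^2$, as appropriate.

The procedure called SG in [1] has all weights equal to $\mathbf I$. Its self-connected variant, SCSG, sets $\mathbf W_{i,i}=\mathbf 0$. Scaling the signals to equal power multiplies $\mathbf W_{i,j}$ by $\operatorname{Var}x_j(t)$.

Put $\mathbf x_j=[x_j(-1),\dots,x_j(-q)]^T$. The *whitened SCSG* (WSCSG) uses

$$\mathbf W_{i,j}=\operatorname{Cov}(\mathbf x_j\mid\mathbf x_i),$$

so again $\mathbf W_{i,i}=\mathbf 0$. This is the standardized group Lasso of Simon and Tibshirani [2], applied after regressing out the target's own lags. It is still one convex program per node.

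### B. The False Connection Score

Fix $i$ and $j\notin\mathcal S_i$, and abbreviate $\mathcal S=\mathcal S_i$ and $\mathcal P=\mathcal P_i$. Let $\mathbf R$ be the covariance of the stacked lag vectors, and let $\boldsymbol\Psi_{j,k}$, $k\in\mathcal S$, be the blocks of $\boldsymbol\Psi=\mathbf R_{\mathcal S,\mathcal S}^{-1}\mathbf R_{\mathcal S,j}$. The score of (2) is

$$\psi^{(q)}_{j\to i}=\Big\|\mathbf W_{i,j}^{-1/2}\sum_{k\in\mathcal S}\boldsymbol\Psi_{j,k}^T\mathbf d_k\Big\|,\qquad \mathbf d_k=\frac{\mathbf W_{i,k}\mathbf a_{i,k}}{\|\mathbf W_{i,k}^{1/2}\mathbf a_{i,k}\|}. \tag{3}$$

If $\mathbf W_{i,i}=\mathbf 0$ we set $\mathbf d_i=\mathbf 0$. Otherwise we consider only models with $\mathbf a_{i,i}\ne\mathbf 0$. For SG and SCSG, (3) gives the two scores of [1].

Let $\mathbf f(\omega)=\sum_\tau\mathbb E[\mathbf x(\tau)\mathbf x(0)^T]e^{-\mathrm i\omega\tau}$ be the spectral density of the vector of all $N$ signals. Every model has a finite $\kappa\ge1$ with

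$$\kappa^{-1}\mathbf I\preceq\mathbf f(\omega)\preceq\kappa\mathbf I\quad\text{for all }\omega. \tag{4}$$

The same bounds hold for $\mathbf R$, its principal submatrices and their Schur complements. Hence (3) also makes sense for SCSG and WSCSG at $q=\infty$, with bounded operators on $\ell^2$. Throughout, $m\ge1$ bounds the number of parents of each node, and $C$ denotes constants depending only on $\kappa$.

### C. Existing Results

The group Lasso [3] was applied to MAR networks in [4], [5]. Conditions of the form $\psi<1$ are known as irrepresentable conditions [6]–[8]. In the analyses of Granger networks in [1] and [9] they are hypotheses.

The closest earlier result is an observation of Meinshausen and Bühlmann [6, Sec. 2.3]. Their condition holds automatically for static Gaussian graphical models with equal variances and no cycles. Our upper bound adapts their idea that a single separating variable turns the score into a correlation. Theorem 2 shows that the direct analogue of their statement is false for MAR networks.

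Bento et al. [10] verify incoherence for Laplacian dynamics. Dettling et al. [11] characterize irrepresentability for a Lasso based on the Lyapunov equation, in a neighborhood of diagonal drift matrices. Topological guarantees also exist for other algorithms, on trees [12] and on strongly causal graphs [13]. Adaptive weights [14] avoid irrepresentability by using a pilot estimate of the coefficients, and are outside our scope.

We know of no earlier necessary and sufficient graph condition for irrepresentability over all stable coefficients, and no evaluation of the worst-case score.

## III. The Worst-Case False Connection Score

A *walk* may repeat nodes and traverse arrows in either direction. An interior occurrence of a node is a *collider* if both adjacent arrows point into it.

Call a walk from $j$ *open* if it avoids $i$ and its interior occurrences are colliders exactly when they belong to $\mathcal P_i$. Node $j$ *sees* $k\in\mathcal P_i$ if an open walk ends at $k$. This is the walk form of d-connection given $\mathcal S_i\setminus\{k\}$.

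The **exposure** $\operatorname{ex}(j,i)$ is the number of parents of $i$ that $j$ sees. It can be computed by a graph search that records the direction of the last arrow. We call $G$ **safe** if $\operatorname{ex}(j,i)\le1$ for all $i$ and all $j\notin\mathcal S_i$.

**Theorem 1.** *For every directed graph $G$ and every $j\notin\mathcal S_i$, the WSCSG score satisfies*

$$\sup_{\text{models on }G}\psi^{(\infty)}_{j\to i}=\begin{cases}0,&\operatorname{ex}(j,i)=0,\\ 1,&\operatorname{ex}(j,i)=1,\\ \infty,&\operatorname{ex}(j,i)\ge2.\end{cases}$$

*In the middle case each model has $\psi^{(\infty)}_{j\to i}\le(\kappa^2-1)/(\kappa^2+1)<1$.*

*Proof:* The upper bounds are proved in Appendix A and the lower bounds in Appendix B. ∎

Thus no topology has a finite worst case above one, and the margin on a safe graph depends only on $\kappa$. For parents $k,l$ of $i$, the smallest configurations with exposure two are

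$$k\leftarrow j\to l,\qquad k\to j\to l,\qquad j\to l\leftarrow k,\qquad k\to j\leftarrow l .$$

One might hope to handle these with different weights. Call a normalization *neutral* if, whenever the spectral density of $(x_i,x_j)$ tends uniformly to the identity along a sequence of models, $\mathbf W_{i,j}\to\mathbf I$ and $\mathbf W_{i,i}$ stays bounded, uniformly in $q$. This restricts the weights only for nearly independent, nearly white signals. Raw scaling, equal power, groupwise whitening and WSCSG are all neutral, with any fixed penalty on self-connections.

**Theorem 2.** *Let $j\notin\mathcal S_i$.*

1. *If $\operatorname{ex}(j,i)\ge2$, then for every neutral normalization and every $M<\sqrt2$, some model on $G$ has $\psi^{(q)}_{j\to i}>M$ for all large $q$.*
2. *If $\operatorname{ex}(j,i)\ge1$, the same holds with every $M<\infty$ for SG and SCSG, with or without equal-power scaling.*

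*Proof:* See Appendix B. ∎

By the first part, the safe graphs are the largest class that any neutral normalization can handle. By the second, equal power gives no protection even on the chain $j\to k\to i$. These failures persist when the window equals the true order: fix a large $q$ and add a sufficiently small self-connection coefficient at lag $q$.

## IV. Network Recovery

### A. Finite Windows

Theorem 1 concerns entire pasts. The next result determines how many lags are needed.

**Theorem 3.** *For SCSG and WSCSG, every model and every $q\ge p$ satisfy*

$$\big|\psi^{(q)}_{j\to i}-\psi^{(\infty)}_{j\to i}\big|\le C\sqrt m\,e^{-q/(8\kappa^4p)}. \tag{5}$$

*Conversely, for all $m$ and $p$ there is a model on a polytree, with $\kappa$ bounded by an absolute constant, in which a child $j$ of $i$ has $\operatorname{ex}(j,i)=0$ and WSCSG score*

$$\psi^{(q)}_{j\to i}\ge\tfrac17\sqrt m\;2^{-q/p}-2/\sqrt m\qquad\text{for all }q\ge p. \tag{6}$$

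*Proof:* See Appendix C. ∎

At fixed $\kappa$, a window of order $p\log(2m)$ therefore suffices on every safe graph, and a smaller order does not. In particular, fitting the true order can cause an error that additional lags remove.

### B. Finite Data

The following guarantee uses consecutive samples of one trajectory, so the rows of the design are dependent. Let $\beta$ be the smallest value of $\|\mathbf a_{i,k}\|$ over the arrows.

**Theorem 4.** *There is a constant $K$, depending only on $\kappa$, with the following property. Let $0<\epsilon<1/2$ and $\ell=\log(N/\epsilon)$, and assume:*

1. ***Topology:*** *$G$ is safe.*
2. ***Window:*** *$q\ge Kp\log(2m)$.*
3. ***Samples:*** *$n\ge Kmq(mq+\ell)$.*
4. ***Penalty:*** *$K\sqrt{(q+\ell)/n}\le\lambda\le\beta/(K\sqrt m)$.*

*Then, with probability at least $1-\epsilon$, WSCSG has a unique solution at every node and returns exactly the arrows of $G$.*

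*Proof:* See Appendix D. ∎

**Corollary 1.** *Let $\lambda\to0$ and $\sqrt n\lambda\to\infty$. If $G$ is safe, WSCSG recovers each model on $G$ with probability tending to one, for every sufficiently large fixed window. If $G$ is not safe, then for every neutral normalization with consistently estimated weights there is a model on $G$ for which, at every sufficiently large fixed window, (2) selects a false connection with probability tending to one.*

*Proof:* The first statement follows from Theorem 4. The second follows from Theorem 2 and the last paragraph of Appendix D. ∎

## V. Example MAR Networks

An open walk stays in one connected component of $G-i$, where directions are ignored. Hence $G$ is safe whenever the parents of each node $i$ lie in different components of $G-i$. This covers polytrees, directed cycles, trees with reciprocal arrows, and all graphs obtained by successively attaching such pieces at single nodes.

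The same observation, with Lemma 1 and (5), gives a precise form of the protection against reversal noticed in [1]. If deleting $i$ separates its child $j$ from its parents, the SCSG and WSCSG scores of the reversed arrow $j\to i$ decay exponentially in $q$. The extra lags are essential. For the polytree of Theorem 3, the SCSG score at $q=p$ is $\sqrt m/7$.

Three of the networks studied in [1] can be classified by inspection.

- **Circle.** The graph is safe. Each grandparent has exposure one, so the SG and SCSG scores, reported as $0.47$ and $0.43$ for one draw, are unbounded over other coefficients.
- **Winterhalder.** The arrows are $4\to2$, $2\to1$, $2\to3$ and $1\to3$. Only node 3 has two parents, and node 4 sees only node 2. The graph is safe despite its feed-forward loop.
- **Parallel.** Four paths lead from node 2 to node 1, and $\operatorname{ex}(2,1)=4$. All other exposures are at most one. The pair $2\to1$ is also the only one whose score exceeds one in all four columns of [1, Table II].

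Small-world networks are proposed in [1] as likely to have small scores, subject to their coefficients. For reciprocal networks that qualification cannot be removed.

**Corollary 2.** *A connected graph in which every arrow is reciprocated is safe if and only if it is a tree or is complete.*

*Proof:* Trees were treated above, and complete graphs have no absent connections. Any other graph has a maximal 2-connected subgraph $B$ with at least three nodes. If $B$ is not complete, choose nonadjacent $i,j\in B$. If it is complete, some node of $B$ has a neighbor $j\notin B$. Choose another node $i\in B$, which is not adjacent to $j$ by maximality.

In both cases the component of $j$ in $G-i$ contains two parents of $i$. In that component, let $l$ be a parent nearest to $j$, and let $k\ne l$ be a parent nearest to $l$. Orienting both shortest paths toward $l$ shows that $j$ sees $l$ and $k$. ∎

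## VI. Conclusion

Whether a topology forces the false connection score below one is decided by counting the parents that each non-parent sees. Whitening against the target's past, with a window of order $p\log m$, succeeds on every graph where a neutral normalization can succeed for all coefficients.

The results assume independent innovations, and the sample size in Theorem 4 is not claimed to be optimal. The lower bounds are worst-case statements, and many models on unsafe graphs have small scores. The worst case under a fixed bound on $p$ or $\kappa$ remains open.

## Appendix A: Proof of the Upper Bounds

### A Formula for the Score

For a set of nodes $B$, let $H_B$ be the closed span of their lags $1,\dots,q$, and let $\Pi_B$ be the orthogonal projection onto it. Write $\langle g,h\rangle=\mathbb E[gh]$ and $\tilde h=h-\Pi_ih$. Define

$$v=\mathbf x_{\mathcal S}^T\mathbf R_{\mathcal S,\mathcal S}^{-1}\mathbf d .$$

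This is the unique element of $H_{\mathcal S}$ with $\mathbb E[\mathbf x_kv]=\mathbf d_k$ for all $k\in\mathcal S$. The sum in (3) equals $\mathbb E[\mathbf x_jv]$. For SCSG and WSCSG we have $v\perp H_i$.

For $k\in\mathcal P$, put $\phi_k=\mathbf a_{i,k}^T\mathbf x_k$ and $e_k=\tilde\phi_k/\|\tilde\phi_k\|$. For WSCSG, $\mathbf d_k=\mathbb E[\mathbf x_ke_k]$, and the entries of $\mathbf W_{i,j}^{-1/2}\tilde{\mathbf x}_j$ form an orthonormal basis of $H_{\{i,j\}}\ominus H_i$. Therefore

$$\Pi_{\{i,k\}}v=e_k\quad(k\in\mathcal P),\qquad \psi^{(q)}_{j\to i}=\|\Pi_{\{i,j\}}v\|. \tag{7}$$

### Separation

The next lemma is a global Markov property of the kind established in [15], [16]. We prove the form we need, which allows directed cycles.

**Lemma 1.** *Let $q=\infty$, and let $E$ be the set of parents seen by $j$. Then $\Pi_{\mathcal S}h\in H_{E\cup\{i\}}$ for every $h\in H_j$.*

*Proof:* Let $V$ consist of $i$, $j$ and their ancestors. Let $J$ consist of the nodes of $V\setminus\mathcal S$ at which some open walk ends without an arrowhead. The trivial walk puts $j$ in $J$. Such a walk stays open when extended by any arrow that avoids $i$.

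We claim that if $c\in V$ and $\mathcal S_c$ contains a node $w\in J$, then $\mathcal S_c\subset J\cup E\cup\{i\}$. Note that $c\neq i$.

Suppose $c\in\mathcal P$. Extending the walk by $w\to c$ gives $c\in E$. Extending it further by $c\leftarrow w'$ puts every parent $w'\ne i$ of $c$ in $J\cup E$.

Suppose $c\notin\mathcal S$. It suffices to show $c\in J$, since the walk can then be extended to any parent of $c$ other than $i$. This is clear if $c=w$ or $c=j$. Otherwise $w\to c$. Follow a directed path from $c$ toward $\{i,j\}$ until it first meets $\mathcal P\cup\{j\}$. If it ends at $j$, its reversal is an open walk showing $c\in J$. If it ends at $k\in\mathcal P$, use the extension $w\to c\to\cdots\to k\leftarrow\cdots\leftarrow c$. This proves the claim.

The signals in $V$ form a stable MAR system, because $\mathbf I-\sum_r\mathbf A_rz^r$ is block triangular. Their past innovations are obtained from their past values by a bounded, boundedly invertible operator $\mathbf B$, whose block $(c,w)$ vanishes unless $w\in\mathcal S_c$. With $\boldsymbol\Sigma$ the diagonal covariance of these innovations,

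$$\mathbf Q:=\mathbf R_{V,V}^{-1}=\mathbf B^T\boldsymbol\Sigma^{-1}\mathbf B .$$

By the claim, $\mathbf Q_{J,w}=\mathbf 0$ for $w\notin J\cup E\cup\{i\}$. The regression of $\mathbf x_J$ on $\mathbf x_{V\setminus J}$ has coefficients $-\mathbf Q_{J,J}^{-1}\mathbf Q_{J,V\setminus J}$. Thus $\Pi_{V\setminus J}h\in H_{E\cup\{i\}}$. The lemma follows because $E\cup\{i\}\subset\mathcal S\subset V\setminus J$. ∎

### Exposure Zero and One

If $E=\emptyset$, then $\langle v,h\rangle=\langle v,\Pi_{\mathcal S}h\rangle=0$ for all $h\in H_j$. Both the SCSG and the WSCSG score vanish.

If $E=\{k\}$, Lemma 1 and (7) give $\langle v,h\rangle=\langle e_k,h\rangle$ for all $h\in H_{\{i,j\}}$. Hence

$$\psi^{(\infty)}_{j\to i}=\sup\{\langle e_k,\tilde h\rangle:\ h\in H_j,\ \|\tilde h\|=1\}.$$

Let $\rho=\langle e_k,\tilde h\rangle$. As combinations of $\tilde{\mathbf x}_k$ and $\tilde{\mathbf x}_j$, the variables $e_k\pm\tilde h$ have coefficient vectors of equal length. Their variances are $2\pm2\rho$. Since $\operatorname{Cov}(\mathbf x_k,\mathbf x_j\mid\mathbf x_i)$, the joint conditional covariance, obeys the bounds (4), we get $(1+\rho)/(1-\rho)\le\kappa^2$. This is the bound in Theorem 1.

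## Appendix B: Proof of the Lower Bounds

Here $z$ is the unit delay, *white* means white with unit variance, and $\xi,\eta$ are independent white noises.

### Reference Systems

A *reference system* is a stable system (1) that uses only self-connections and some of the arrows of $G$. Innovation variances may vanish, but the spectral density of $(x_k)_{k\in\mathcal S}$ must be nonsingular at every frequency.

To turn it into a model on $G$, choose a finitely supported $\mathbf b_k\ne\mathbf 0$ for each unused arrow $k\to i$, and set $\mathbf a_{i,k}=\tau\mathbf b_k$. Put the coefficient $\tau$ at lag one on every other unused arrow and self-connection, and add $\tau$ to every innovation variance.

For small $\tau>0$ the result is stable. As $\tau\to0$ its spectral density converges uniformly to that of the reference system. Consequently $\mathbf R$ and $\boldsymbol\Psi$ converge in operator norm, uniformly in $q$. The score depends on each $\mathbf a_{i,k}$ only through its direction, which does not change with $\tau$.

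**Lemma 2.** *Consider a reference system in which $i$ is isolated, and $x_j$ and all $x_k$, $k\in\mathcal S$, are individually white. Suppose that at $q=\infty$, for some $r\ge1$,*

$$\Pi_{\mathcal S}\,x_j(-r)=\sum_{k\in\mathcal P}\mathbf g_k^T\mathbf x_k$$

*with finitely supported $\mathbf g_k$. Then for every neutral normalization and every $M<\sum_k\|\mathbf g_k\|$, some model on $G$ has $\psi^{(q)}_{j\to i}>M$ for all large $q$. For SG and SCSG, with or without equal power, unit variances suffice in place of whiteness.*

*Proof:* Take $\mathbf b_k=\mathbf g_k$ whenever $\mathbf g_k\ne\mathbf 0$. As $\tau\to0$, the weights of $j$ and of the parents tend to $\mathbf I$, the vector $\mathbf d_i$ stays bounded, and $\boldsymbol\Psi_{j,i}\to\mathbf 0$. So the score tends, uniformly in $q$, to the norm of

$$\sum_{k\in\mathcal P}\boldsymbol\Psi_{j,k}^T\mathbf b_k/\|\mathbf b_k\|,$$

evaluated in the reference system. For large $q$, column $r$ of $\boldsymbol\Psi_{j,k}$ is $\mathbf g_k$. Coordinate $r$ of the displayed vector is then $\sum_k\|\mathbf g_k\|$. ∎

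For WSCSG these lower bounds pass to $q=\infty$ by (5).

We use two building blocks. A node can *copy* a parent with any positive delay and no noise. A node can also filter its input and remain white. For a real polynomial $b$, the Fejér–Riesz theorem gives a real polynomial $\theta_b$, with no zeros in $|z|\le1$, such that $|\theta_b|^2=1+|b|^2$ on the unit circle. The equation

$$\theta_b(z)x=b(z)z^D\xi+\eta \tag{8}$$

then defines a white signal through a stable self-connection. In the constructions below, nodes off the specified path or tree carry independent white noises.

### Exposure at Least One

A *link* is a path without colliders whose interior avoids $\mathcal S$. It has a unique root, from which all its arrows point away. Deleting a closed subwalk from a collider-free walk leaves it collider-free. Thus the part of an open walk up to its first visit to $\mathcal P$ contains a link from $j$ to a parent $k$.

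Put $\xi$ at the root and copy it along the link, so that $x_j=z^{D_0}\xi$ and $x_k=z^D\xi$. Then $x_j(-D-1)=x_k(-D_0-1)$. By Lemma 2 the supremum in Theorem 1 is at least one.

For part 2 of Theorem 2, keep $x_j=z^{D_0}\xi$ but use the self-connection of $k$ to arrange

$$(1-\rho z)x_k=\sqrt{1-\rho^2}\,z^D\xi,\qquad 0<\rho<1.$$

If $k$ is the root, take $D=0$ and put the filter $z(1-\rho z)/\sqrt{1-\rho^2}$ on the arrow leaving $k$. All variances equal one, and

$$x_j(-D-1)=\frac{x_k(-D_0-1)-\rho\,x_k(-D_0-2)}{\sqrt{1-\rho^2}} .$$

Apply Lemma 2 with $\rho$ close to one.

### Exposure at Least Two

We first extract a small tree from $G$.

**Lemma 3.** *If $\operatorname{ex}(j,i)\ge2$, there are distinct $k,l\in\mathcal P$ and a tree $T\subset G$ that meets $\mathcal S$ only in $k$ and $l$. It consists of three collider-free legs, possibly trivial, from a node $c$ to $j$, $k$ and $l$. One of the following holds:*

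- *(A) $T$ is directed away from a root outside $\{k,l\}$, and $c\notin\mathcal S$.*
- *(B) $T$ is directed away from $k$, and $c\notin\mathcal S$.*
- *(C) The legs of $k$ and $j$ point into $c$, and the leg of $l$ is directed away from $c$.*
- *(D) The legs of $k$ and $l$ point into $c$, and the leg of $j$ is directed away from $c$.*

*Proof:* If $j$ is linked to two parents $k$ and $l$, let $L_1$ and $L_2$ be the respective links.

Otherwise every open walk that meets $\mathcal P$ meets it first at the same node $l$. Take an open walk to another parent, stopped at its first visit to a parent $k\neq l$. Every occurrence of $l$ on it is a collider. Its first piece contains a link $L_2$ from $j$ to $l$, and its last piece contains a link $L_1$ from $k$ to $l$. Both links point into $l$.

In either case $k\notin L_2$. Follow $L_1$ from $k$ to its first node $c$ on $L_2$, and let $T$ be the union of this segment with $L_2$. Every node other than $c$ has at most one incoming arrow in $T$, and $c$ receives at most one from $L_2$.

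If $c$ has two incoming arrows, one comes from the leg of $k$. Since $L_2$ has no collider, we are in case (C) or (D). Otherwise $c\ne l$ and $T$ has a unique root. This gives (A) or (B), after exchanging $k$ and $l$ if necessary. ∎

We now build a reference system in each case. Nodes of $T$ copy their parent in $T$ unless stated otherwise. The delay $D$ is large enough to be realized on the relevant legs, and $L$ is an arbitrary positive integer. In each case the transfer matrix from the two driving noises to $(x_k,x_l)$ is triangular, up to ordering, with a diagonal that does not vanish on the unit circle. The nonsingularity requirement therefore holds.

**Case (A).** Put $\xi$ at the root, so $x_j=z^{D_0}\xi$. With $D\ge D_0$ and $b=1+Lz$, set

$$x_l=z^{D+1}\xi,\qquad\theta_b(z)x_k=b(z)z^D\xi+\eta .$$

The variable $h=\xi(-D-1)$ is a lag of $x_j$. Since $\theta_b$ is causally invertible, $H_{\{k,l\}}$ is spanned by the orthogonal family consisting of $\xi(-r)$ for $r\ge D+2$, $\eta(-r)$ for $r\ge2$, and $h+\eta(-1)$. Therefore

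$$\Pi_{\mathcal S}h=\tfrac12\big(h+\eta(-1)\big)=\tfrac12\big(\theta_b(z)x_k-Lx_l\big)(-1),$$

and $\|\mathbf g_l\|=L/2$.

**Case (B).** Let $x_k=\xi$ and $b=1+z+\dots+z^{L-1}$. For a realizable delay $D_1$ and $D\ge D_0$, set

$$\theta_b(z)x_c=b(z)z^{D_1}x_k+\eta,\qquad x_j=z^{D_0}x_c,\qquad x_l=z^{D+1}x_c .$$

Then $h=x_c(-D-1)$ is a lag of $x_j$, and

$$\theta_b(0)h=\Big(b(z)z^{D_1+D}x_k-\frac{\theta_b(z)-\theta_b(0)}{z}\,x_l\Big)(-1)+\eta(-D-1).$$

The last term is orthogonal to $H_{\mathcal S}$, so $\|\mathbf g_k\|=\sqrt L/|\theta_b(0)|$. On the unit circle,

$$|(1-z)\theta_b|^2=|1-z|^2+|1-z^L|^2,$$

which has mean $4$. Hence $|\theta_b(0)|\le2$ and $\|\mathbf g_k\|\ge\sqrt L/2$.

**Case (C).** Drive the roots of the two incoming legs by independent white noises. Then $x_k$ and $x_j$ are independent and white. Choose the gains and delays on the arrows into $c$ so that

$$x_l=z^D(Lx_k+x_j)/\sqrt{1+L^2}.$$

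Now $x_j(-D-1)=\sqrt{1+L^2}\,x_l(-1)-Lx_k(-D-1)$, so $\|\mathbf g_k\|=L$.

**Case (D).** In the same way, make $x_k$ and $x_l$ independent and white, with $x_j=z^D(x_k+x_l)/\sqrt2$. Taking $r=1$ gives $\|\mathbf g_k\|+\|\mathbf g_l\|=\sqrt2$.

Lemma 2 now proves part 1 of Theorem 2. It also proves the infinite supremum of Theorem 1 in cases (A)–(C).

### An Unbounded Score in Case (D)

Put $s=x_k+x_l$ and $w=x_k-x_l$. Modify the last system by coupling $i$ to these two parents:

$$x_i=b(z)s+\varepsilon u,\qquad b=z+z^{D+1},$$

where $u$ is an independent white noise and $0<\varepsilon<1$. This is a reference system in which $(x_i,x_j)$ also has a nonsingular spectral density. The WSCSG weights therefore converge to invertible limits as $\tau\to0$, and it suffices to bound (7) in the reference system.

Let $h=s(-D-1)+s(-2D-1)$. Then $h\in H_j$ and $h=x_i(-D)-\varepsilon u(-D)$, so $\|\tilde h\|\le\varepsilon$. Write $h=h_k+h_l$ with $h_k\in H_k$ and $h_l\in H_l$. We have

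$$2h_k=h+w(-D-1)+w(-2D-1),\qquad 2\phi_k=(bs)(0)+w(-1)+w(-D-1).$$

The process $w$ is serially uncorrelated, has variance two, and is independent of $(s,x_i)$. Also $\|(bs)(0)\|=2$. Consequently

$$4\langle\tilde\phi_k,h_k\rangle=\langle(bs)(0),\tilde h\rangle+2\ge2-2\varepsilon,\qquad\|\tilde\phi_k\|\le\sqrt2 .$$

The same holds for $l$. By (7),

$$\langle v,\tilde h\rangle=\langle e_k,h_k\rangle+\langle e_l,h_l\rangle\ge(1-\varepsilon)/\sqrt2 .$$

The score is at least $(1-\varepsilon)/(\sqrt2\,\varepsilon)$, which is unbounded. This completes the proof of Theorem 1.

## Appendix C: Proof of the Window Bounds

### Sufficiency

We use exponential weights in the manner of Combes and Thomas [17]. Put $\gamma=1/(8\kappa^4p)$.

The inverse spectral density $\mathbf F=\mathbf f^{-1}$ is a trigonometric polynomial of degree at most $p$, with norm at most $\kappa$. By Bernstein's inequality its $r$th derivative has norm at most $p^r\kappa$. Taylor expansion gives, for $|y|\le\gamma$,

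$$\|\mathbf F(\omega+\mathrm iy)-\mathbf F(\omega)\|\le\kappa(e^{p\gamma}-1)\le1/(4\kappa^3).$$

Thus $\mathbf f$ is analytic on this strip, and $\|\mathbf f(\omega+\mathrm iy)-\mathbf f(\omega)\|\le1/(2\kappa)$.

Let $\boldsymbol\Lambda$ multiply the coordinates of lag $r$ by $e^{\gamma r}$. At $q=\infty$, the matrix $\boldsymbol\Lambda\mathbf R\boldsymbol\Lambda^{-1}$ is block Toeplitz with symbol $\mathbf f(\omega-\mathrm i\gamma)$, so it lies within $1/(2\kappa)$ of $\mathbf R$. For all node sets $B$ and $B'$ it follows that

$$\|\boldsymbol\Lambda\mathbf R_{B,B'}\boldsymbol\Lambda^{-1}\|\le2\kappa,\qquad\|\boldsymbol\Lambda\mathbf R_{B,B}^{-1}\boldsymbol\Lambda^{-1}\|\le2\kappa. \tag{9}$$

If $h$ has coefficient vector $\mathbf h$ in the lags of all nodes, write $|h|_\gamma=\|\boldsymbol\Lambda\mathbf h\|$. We indicate the window by a superscript. By (9), $|\Pi_B^\infty h|_\gamma\le C|h|_\gamma$. Since $\Pi_B^qh$ is the best approximation of $\Pi_B^\infty h$ from $H_B^q$, comparison with truncation gives

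$$\|(\Pi_B^\infty-\Pi_B^q)h\|\le Ce^{-\gamma q}|h|_\gamma. \tag{10}$$

Consider WSCSG, and divide each $\phi_k$ by $\|\mathbf a_{i,k}\|$, which leaves $e_k$ unchanged. Then $|\phi_k|_\gamma\le2$, and $\|\tilde\phi_k\|\ge\kappa^{-1/2}$ for every window. Hence $|e_k^\infty|_\gamma\le C$ and $\|e_k^q-e_k^\infty\|\le Ce^{-\gamma q}$. By (9), $|v^\infty|_\gamma\le C\sqrt m$.

The variable $v^q-\Pi_{\mathcal S}^qv^\infty$ lies in $H^q_{\mathcal S}$. Its covariance with $\mathbf x_i$ is zero, and its covariance with $\mathbf x_k$ is $\mathbb E[\mathbf x_k(e_k^q-e_k^\infty)]$. By (4) and (10),

$$\|v^q-v^\infty\|\le C\sqrt m\,e^{-\gamma q}. \tag{11}$$

Combining (7), (11), and (10) with $B=\{i,j\}$ and $h=v^\infty$ proves (5).

For SCSG, the vectors $\mathbf d_k$ do not depend on $q$ and satisfy $\|\boldsymbol\Lambda\mathbf d_k\|\le2$, so (11) holds again. The score is $\|\mathbb E[\mathbf x_jv]\|$, and $\|\boldsymbol\Lambda\,\mathbb E[\mathbf x_jv^\infty]\|\le C\sqrt m$ by (9). This proves (5) for SCSG.

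### Necessity

Let $i$ have parents $1,\dots,m$ and one child $j$. With independent white noises $\eta_k,\eta_i,\eta_j$ and $\bar x=m^{-1/2}\sum_{k=1}^mx_k$, set

$$x_k=\tfrac12z^px_k+\tfrac{\sqrt3}2\eta_k,\qquad x_i=z^p\bar x+\eta_i,\qquad x_j=z^px_i+\eta_j .$$

An orthogonal change of basis among the parents splits this into a fixed three-node system and independent scalar autoregressions. So $\kappa$ is bounded by an absolute constant. Different residues of time modulo $p$ are independent, so we may take $p=1$ and replace the window by $Q=\lfloor q/p\rfloor$.

Put $\zeta=x_i(-Q)-\frac12\bar x(-Q)$. This variable has variance $7/4$. It is orthogonal to $\bar x(-r)$ for $r\le Q$ and to $x_i(-r)$ for $r<Q$. Define

$$w=\bar x(-1)-\sum_{r=1}^{Q-1}2^{-r}\eta_i(-r)-\tfrac47\,2^{-Q}\zeta .$$

Then $w\in H_{\mathcal S}$, $w\perp H_i$, and $\langle w,\bar x(-r)\rangle=2^{1-r}$ for $1\le r\le Q$. With $g=\bar x(-1)$ and $\sigma=\|\tilde x_k(-1)\|\le1$, comparing covariances with $\mathbf x_{\mathcal S}$ shows that

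$$v=\frac{(m-1)w+\tilde g}{\sigma\sqrt m}.$$

Finally,

$$\langle w,x_j(-Q)\rangle=\langle w,\bar x(-Q-2)\rangle=2^{-Q}\big(\tfrac12-\tfrac47\cdot\tfrac38\big)=\tfrac27\,2^{-Q}.$$

Since $\|x_j(-Q)\|=\sqrt3$ and $\|\tilde g\|\le1$, (7) gives $\psi^{(q)}_{j\to i}\ge m^{-1/2}\big[(m-1)2^{-Q}/7-1\big]$. This implies (6).

When $Q=1$, the coefficient of $\bar x$ in the regression of $x_j$ on $(\bar x,x_i)$ is $(\frac14-\frac18)/(1-\frac18)=\frac17$. This gives the SCSG score $\sqrt m/7$ quoted in Section V.

## Appendix D: Proof of Recovery

We follow the primal-dual witness method [18], and handle dependent rows through the spectral density as in [19]. Hats denote sample quantities. The constants $C$ do not depend on $K$.

### Concentration

Laurent and Massart [20, Lemma 1] show that for independent standard normal $Z_r$ and $\mu_r\ge0$,

$$\mathbb P\Big(\Big|\sum_r\mu_r(Z_r^2-1)\Big|\ge2\|\mu\|_2\sqrt s+2\|\mu\|_\infty s\Big)\le2e^{-s}.$$

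Let $B=\mathcal S_i\cup\{j\}$, and let $\mathbf g$ be a unit vector. The entries of $\mathbf X_B\mathbf g$ form a stationary Gaussian sequence with variance at most $\kappa$ and spectral density at most $\kappa q$. So $\|\mathbf X_B\mathbf g\|^2/n$ has the law of $\sum_r\mu_rZ_r^2$, with $\sum_r\mu_r\le\kappa$ and $\|\mu\|_\infty\le\kappa q/n$.

Take a $1/4$-net of at most $9^{3mq}$ unit vectors, and a union bound over all $i$ and $j$. With probability at least $1-\epsilon/2$,

$$\|\hat{\mathbf R}_{B,B}-\mathbf R_{B,B}\|\le\delta:=C\sqrt{q(mq+\ell)/n}\le C/\sqrt{Km}. \tag{12}$$

For large $K$ we have $\delta\le1/(2\kappa)$. Inversion and square roots are Lipschitz on symmetric matrices with spectrum in $[1/(2\kappa),2\kappa]$. Hence $\hat{\boldsymbol\Psi}$ and all $\hat{\mathbf W}_{i,k}^{\pm1/2}$, $k\neq i$, are within $C\delta$ of their population values.

Let $\mathbf u_i$ be the vector of innovations in $\mathbf y_i$. Let $\mathbf V$ be one of the matrices $\mathbf X_k$ or $\mathbf X_j-\mathbf X_{\mathcal S}\boldsymbol\Psi$. Each entry of $\mathbf V\mathbf g$ is determined before the corresponding innovation. Therefore, for real $s$,

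$$\mathbb E\exp\Big(s\,\mathbf u_i^T\mathbf V\mathbf g-\tfrac12s^2\operatorname{Var}(u_i)\|\mathbf V\mathbf g\|^2\Big)=1 .$$

We have $\operatorname{Var}(u_i)\le\kappa$, and $\|\mathbf V\mathbf g\|^2\le Cn$ on the event (12). Apply Markov's inequality, a $1/2$-net of at most $5^q$ vectors, and a union bound. Outside a further event of probability $\epsilon/2$, all these matrices satisfy

$$\|\mathbf V^T\mathbf u_i\|/n\le C\sqrt{(q+\ell)/n}\le C\lambda/K. \tag{13}$$

### Limiting False Negatives

Let $\hat{\boldsymbol\alpha}$ minimize (2) among vectors supported on $\mathcal S$. It is unique because $\hat{\mathbf R}_{\mathcal S,\mathcal S}\succ\mathbf 0$. Put $\boldsymbol\nu_k=\mathbf X_k^T\mathbf u_i/n$. The optimality conditions read

$$\hat{\boldsymbol\alpha}_{\mathcal S}-\mathbf a_{i,\mathcal S}=\hat{\mathbf R}_{\mathcal S,\mathcal S}^{-1}\big(\boldsymbol\nu_{\mathcal S}-\tfrac\lambda2\hat{\mathbf d}\big), \tag{14}$$

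where $\hat{\mathbf d}$ is a subgradient of the penalty. Thus $\hat{\mathbf d}_i=\mathbf 0$ and $\|\hat{\mathbf d}_k\|\le C$.

By (13), the norm of (14) is at most $C\sqrt m\lambda\le C\beta/K$. For large $K$ every parent therefore has a nonzero block. Each $\hat{\mathbf d}_k$ is then given by the formula in (3), with hats. The inequality $\big\|\mathbf b/\|\mathbf b\|-\mathbf c/\|\mathbf c\|\big\|\le2\|\mathbf b-\mathbf c\|/\|\mathbf c\|$ yields

$$\|\hat{\mathbf d}-\mathbf d\|\le C\sqrt m\,(\lambda/\beta+\delta)\le C/\sqrt K .$$

### Limiting False Positives

The restricted minimizer solves (2) if and only if $\|\mathbf t_j\|\le1$ for every $j\notin\mathcal S$, where

$$\mathbf t_j=\frac2{\lambda n}\hat{\mathbf W}_{i,j}^{-1/2}\mathbf X_j^T(\mathbf y_i-\mathbf X_{\mathcal S}\hat{\boldsymbol\alpha}_{\mathcal S})=\hat{\mathbf W}_{i,j}^{-1/2}\Big[\hat{\boldsymbol\Psi}^T\hat{\mathbf d}+\frac2\lambda\big(\boldsymbol\nu_j-\hat{\boldsymbol\Psi}^T\boldsymbol\nu_{\mathcal S}\big)\Big]. \tag{15}$$

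By (12) and (13),

$$\|\boldsymbol\nu_j-\hat{\boldsymbol\Psi}^T\boldsymbol\nu_{\mathcal S}\|\le\|\boldsymbol\nu_j-\boldsymbol\Psi^T\boldsymbol\nu_{\mathcal S}\|+C\delta\|\boldsymbol\nu_{\mathcal S}\|\le C\lambda/K .$$

Since $\|\mathbf d\|\le C\sqrt m$ and $\|\boldsymbol\Psi\|\le\kappa^2$, it follows that $\big|\|\mathbf t_j\|-\psi^{(q)}_{j\to i}\big|\le C/\sqrt K$.

For large $K$, the window assumption and Theorems 1 and 3 give $\psi^{(q)}_{j\to i}\le1-1/(\kappa^2+1)$. Enlarging $K$ gives $\|\mathbf t_j\|<1$. All minimizers of (2) have the same residual, so this strict inequality forces each of them to vanish outside $\mathcal S$. The solution is therefore unique and has the correct arrows. This proves Theorem 4.

### Failure When the Score Exceeds One

Fix a model, a window and any normalization with consistently estimated weights, keeping a zero self-weight at zero. Let $\lambda\to0$ and $\sqrt n\lambda\to\infty$. Identities (14) and (15) remain valid, $\hat{\mathbf R}\to\mathbf R$ in probability, and $\boldsymbol\nu=O_P(n^{-1/2})$. Hence $\hat{\boldsymbol\alpha}_{\mathcal S}\to\mathbf a_{i,\mathcal S}$, $\hat{\mathbf d}\to\mathbf d$ and $\|\mathbf t_j\|\to\psi^{(q)}_{j\to i}$ in probability. If this score exceeds one, then with probability tending to one no solution of (2) is supported on $\mathcal S$.
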